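# Bounds for the Uniform Deviation of Empirical Measures without Independence

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be arbitrary random vectors, let $\mu_n$ be their empirical measure, and let $\bar\mu_n$ be the average of their conditional laws given the past. Let $U_n$ be the essential supremum of $|\mu_n(A)-\bar\mu_n(A)|$ over a class $\mathcal A$ with shatter coefficient $s(\mathcal A,\cdot)$ and finite Vapnik–Chervonenkis dimension $V$. For a fixed probability measure $\nu$, $L\ge1$, $0<\varepsilon\le1$ and $t=\varepsilon\sqrt n$, we prove that
$$P\{U_n>\varepsilon,\ \bar\mu_n\le L\nu\}\le 104\,C^V s(\mathcal A,\lceil Lt^2\rceil)\,t^{-1}e^{-2t^2},$$
where $C$ is universal. The condition $\bar\mu_n\le L\nu$ can be dropped, and $L$ set to 1, if $s$ and $V$ are replaced by the tree shatter coefficient and the Littlestone dimension $V^*$. For every class of graphs of binary classifiers with $1\le V^*<\infty$, some sequence attains this second bound within a factor exponential in $V^*$, provided that $t^2\ge CV^*$ and $n\varepsilon^4\le1$. The results extend inequalities of Devroye and Talagrand to dependent observations.

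*Key words and phrases:* empirical measure, martingale, shatter coefficient, Littlestone dimension, exponential inequality.

## 1. INTRODUCTION

For one set, Hoeffding's bound $2e^{-2n\varepsilon^2}$ [10] needs no independence, as long as each observation is centered at its conditional probability. We ask how much of the sharp theory for classes of sets survives in the same generality.

Let $X_1,\dots,X_n$ be random vectors in $R^d$ with any joint law, and let $\pi_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. For a nonempty class $\mathcal A$ of Borel sets, put
$$\mu_n(A)=\frac1n\sum_{i=1}^nI_A(X_i),\qquad \bar\mu_n=\frac1n\sum_{i=1}^n\pi_i,\qquad U_n=\sup_{A\in\mathcal A}|\mu_n(A)-\bar\mu_n(A)|.$$
For an i.i.d. sample, $\bar\mu_n$ is the common law. The supremum is understood as an essential supremum. It is the ordinary one if every $I_A$ is a pointwise limit of indicators from a fixed countable subclass, as for rectangles, halfspaces and balls. Throughout, $0<\varepsilon\le1$ and $t=\varepsilon\sqrt n$. The letters $c,C$ denote positive universal constants that may change from line to line.

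Write $N_{\mathcal A}(\Gamma)$ for the number of traces $A\cap\Gamma$ on a finite set $\Gamma$, and $s(\mathcal A,m)$ for its maximum over sets of $m$ points. The VC dimension is the largest $m$ with $s(\mathcal A,m)=2^m$. For i.i.d. samples, Vapnik and Chervonenkis [19] bounded $P\{U_n>\varepsilon\}$ by $4s(\mathcal A,2n)e^{-n\varepsilon^2/8}$. Hoeffding's exponent was recovered in the following result.

**THEOREM** (Devroye [4]). *For i.i.d. samples,*
$$P\{U_n>\varepsilon\}\le4e^{4\varepsilon+4\varepsilon^2}s(\mathcal A,n^2)\,e^{-2n\varepsilon^2}.\tag{1.1}$$

After work of Alexander [1] and Massart [14], Talagrand [18] obtained a bound which, combined with Haussler's packing theorem [8], reads
$$P\{U_n>\varepsilon\}\le\frac Ct\Big(\frac{Ct^2}V\Big)^Ve^{-2t^2},\qquad t^2\ge CV,\tag{1.2}$$
for i.i.d. samples and VC dimension $V\ge1$. Recently, Iosevich, Vagharshakyan and Wyman [11] refined the argument of [19] by a normal approximation.

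Dependent observations call for a second coefficient. Ask $m$ questions of the form "is $z\in A$?", choosing each point $z$ in view of the earlier answers. Let $s^*(\mathcal A,m)$ be the maximum, over such strategies, of the number of answer strings produced by members of $\mathcal A$. This is the tree, or thicket, shatter coefficient (Bhaskar [3]). The largest $m$ with $s^*(\mathcal A,m)=2^m$ is the Littlestone dimension $V^*$ [12].

Rakhlin, Sridharan and Tewari [16] showed that $V^*$ governs the convergence of $U_n$ for arbitrary sequences. Alon *et al.* [2] found the rate $\sqrt{V^*/n}$, with unspecified constants. For conditional laws with bounded densities, Haghtalab, Roughgarden and Shetty [7] obtained rates in terms of the VC dimension, up to logarithmic factors. To our knowledge, no bound with the precision of (1.2) is known in either setting.

Our first result has explicit constants.

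**THEOREM 1.** *Let $\nu$ be a fixed probability measure, let $L\ge1$, and let $\Pi$ be a Poisson process with intensity $(e^{4\varepsilon}-1)Ln\nu$. For every sequence $X_1,\dots,X_n$,*
$$P\{U_n>\varepsilon,\ \bar\mu_n\le L\nu\}\le2E\{N_{\mathcal A}(\Pi)\}e^{-2n\varepsilon^2}\le4s\big(\mathcal A,\lceil e(e^{4\varepsilon}-1)Ln\rceil\big)e^{-2n\varepsilon^2}.\tag{1.3}$$

The main result covers two cases with one notation.

- *Case I.* Fix $\nu$ and $L\ge1$. Let $\Omega=\{\bar\mu_n\le L\nu\}$ and $s(m)=s(\mathcal A,m)$, and let $V$ be the VC dimension.
- *Case II.* Let $\Omega$ be the sure event, $L=1$, $s(m)=s^*(\mathcal A,m)$ and $V=V^*$.

**THEOREM 2.** *In either case, assume $V<\infty$. Let $m\ge Lt^2$ be an integer, and put $\kappa=m/(Ln)$. For every sequence $X_1,\dots,X_n$,*
$$P(\{U_n>\varepsilon\}\cap\Omega)\le\frac{104}t\,s(m)\exp\Big\{-2t^2+\frac{CV\varepsilon}{\kappa+\sqrt\kappa}\Big\}.\tag{1.4}$$
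*In particular,*
$$P(\{U_n>\varepsilon\}\cap\Omega)\le\frac{104}t\,C^Vs(\lceil Lt^2\rceil)\,e^{-2t^2},\tag{1.5}$$
*and, if $t^2\ge V\ge1$,*
$$P(\{U_n>\varepsilon\}\cap\Omega)\le\frac1t\Big(\frac{CLt^2}V\Big)^Ve^{-2t^2}.\tag{1.6}$$

For the converse, call $\mathcal A$ a *class of graphs* if its members are the sets $\{(z,I_H(z)):z\in R^{d-1}\}$, with $H$ ranging over a class $\mathcal H$. Then $\mu_n(A)$ is the empirical accuracy of the classifier $H$. The classes $\mathcal A$ and $\mathcal H$ have the same shatter coefficients of both kinds.

**THEOREM 3.** *There are universal $c,C>0$ such that the following holds for $\varepsilon\le1/4$.*

(i) *For every class of graphs with $1\le V^*<\infty$, and $t^2\ge CV^*$, some sequence satisfies*
$$P\{U_n>\varepsilon\}\ge\frac1t\,c^{V^*}s^*(\mathcal A,\lceil t^2\rceil)\,e^{-2t^2-2n\varepsilon^4}.$$

(ii) *For every integer $V\ge1$, every $L\ge1$ and $t^2\ge CV\log^2(eL)$, there are a class of VC dimension $V$ in $R^2$, a probability measure $\nu$, and a sequence with $\bar\mu_n\le L\nu$ almost surely, such that*
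$$P\{U_n>\varepsilon\}\ge\frac1t\Big(\frac{cLt^2}V\Big)^Ve^{-2t^2-2n\varepsilon^4}.$$

When also $n\varepsilon^4\le1$, part (i) shows that (1.5) gives the worst tail over all sequences, for each such class, within a factor $C^{V^*}$. Part (ii) shows that the powers of $t$ and $L$ in (1.6) cannot be lowered in Case I.

*Note.* Some examples show the scope of the hypotheses.

(1) For i.i.d. samples, take $L=1$ and $\nu=\bar\mu_n$. The $n^2$ points of (1.1) become at most $146n$ in (1.3), and about $11n\varepsilon$ for small $\varepsilon$. In (1.5) they become $\lceil n\varepsilon^2\rceil$. Inequality (1.6) contains (1.2).

(2) For independent observations with different laws, $\bar\mu_n$ is still nonrandom, so again $L=1$.

(3) If every $\pi_i$ has density at most $L$ with respect to $\nu$, as in [7], then $\Omega$ is sure in Case I. Integrating (1.6) gives $EU_n\le C\sqrt{V\log(eL)/n}$ for $V\ge1$.

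(4) For a class of graphs with $V^*=\infty$, following a full tree with fair random labels gives $U_n=1/2$. This happens for graphs of half-lines, whose VC dimension is 1. Some condition like $\bar\mu_n\le L\nu$ is therefore necessary in Case I.

*Note.* We bound an expected maximum of likelihood ratios, a quantity introduced by Shtarkov [17]. Potentials that average over a fictitious future sample are familiar in online learning; see [6] for a Poisson version and [7] for a related coupling. Chaining along predictors trained on random subsamples comes from [8] and [2]. The factor $1/t$ rests on an inequality of Pinelis [15]. What lets us keep the exact exponent under dependence is Lemma 2 and its use in Lemma 3. The constant $C$ produced in (1.4) is very large, so (1.3) is the bound for numerical use.

## 2. PROOF OF THEOREM 1

We set up both cases here, for use in the next section also. An essential supremum is an increasing limit of maxima over finite subclasses, and our upper bounds increase with the class. So we may assume that $\mathcal A$ is finite.

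In Case I, call step $i$ *active* if $\pi_1+\dots+\pi_i\le Ln\nu$. This is decided by $X_1,\dots,X_{i-1}$. In Case II, all steps are active. In Sections 2 and 3, sums and products over steps include only the active ones. Put
$$S(A)=\sum_i\big(I_A(X_i)-\pi_i(A)\big).$$
On $\Omega$ every step is active. Passing to complements changes the sign of $S$ and preserves all trace counts. Hence it suffices to bound $P\{\max_AS(A)>n\varepsilon\}$ and double the result.

We use two known facts.

(F1) (Haussler, Littlestone and Warmuth [9].) Let $V$ be the VC dimension. Regard the traces on $l$ points as vertices of $\{0,1\}^l$. They span at most $V$ times as many edges as there are traces. Moreover, there is a rule that predicts $I_A$ at a fresh point from its values at $l-1$ points, all i.i.d., with error probability at most $2V/l$ for every $A\in\mathcal A$.

(F2) (Littlestone [12].) Given the answers so far, predict at $z$ the answer that leaves a consistent subclass of larger Littlestone dimension, with a fixed rule for ties. This rule makes at most $V^*$ mistakes on any sequence of points, for every $A\in\mathcal A$.

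Let $\bar s(x)=Es(N)$, where $N$ is Poisson with mean $x$ and $s(0)=1$.

**LEMMA 1.** *In either case, for reals $y\ge x>0$ and integers $m\ge1$,*
$$\bar s(y)\le(y/x)^V\bar s(x),\qquad\bar s(m/e)\le2s(m).$$
*If $l\ge m\ge V$, then $s(l)\le(el/m)^Vs(m)$.*

*Proof.* We first show that
$$(l-V)s(l)\le l\,s(l-1).\tag{2.1}$$
In Case I, take $l$ points with $s(l)$ traces. Deleting the $i$th point lowers the number of traces by the number of edges in direction $i$. Sum over $i$ and use (F1).

In Case II, take an optimal strategy and one set for each of its $s(l)$ answer strings. Skip the $i$th question and proceed as if the prediction of (F2) had been the answer. The sets for which this prediction is right still give distinct strings. Each set is lost for at most $V$ values of $i$, so summing over $i$ gives (2.1).

Now $x\bar s'(x)=E\{N(s(N)-s(N-1))\}\le V\bar s(x)$, which proves the first claim.

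Let $(l)_V=l(l-1)\cdots(l-V+1)$. For $l\ge m\ge V$, (2.1) gives $s(l)\le s(m)(l)_V/(m)_V$. Also $(m)_V\ge(m!)^{V/m}\ge(m/e)^V$. This proves the last claim. If $N$ has mean $m/e$ and $m\ge V$, it also gives
$$Es(N)\le s(m)\{1+E(N)_V/(m)_V\}\le2s(m).$$
If $m<V$, then $Es(N)\le E2^N=e^{m/e}\le2^m=s(m)$. ∎

The *cells* of a finite set $\Gamma$ are the subclasses of $\mathcal A$ formed by grouping sets with the same trace on $\Gamma$. Denote this partition by $\mathcal P(\Gamma)$, and let $\Pi_\beta$ be a Poisson process with finite intensity measure $\beta$. For $F:\mathcal A\to[0,\infty)$, define in Case I
$$\Psi_\beta(F)=E\sum_{\mathcal B\in\mathcal P(\Pi_\beta)}\max_{\mathcal B}F.$$
In Case II, let
$$\psi_0(F)=\max F,\qquad\psi_l(F)=\max_z\sum_{\mathcal B\in\mathcal P(\{z\})}\psi_{l-1}(FI_{\mathcal B}),$$
and put $\Psi_\beta(F)=E\psi_N(F)$, where $N$ is Poisson with mean $|\beta|$, the total mass of $\beta$. Observe that $\psi_l(1)=s^*(\mathcal A,l)$.

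In both cases $\Psi_\beta$ is monotone and sublinear, $\Psi_\beta(F)\ge\max F$, and $\Psi_\beta(1)\le\bar s(|\beta|)$. Furthermore,
$$E\sum_{\mathcal B\in\mathcal P(\Pi_\alpha)}\Psi_\beta(FI_{\mathcal B})\le\Psi_{\alpha+\beta}(F).\tag{2.2}$$
In Case I this is an equality, by superposition. In Case II it follows from $\sum_{\mathcal B\in\mathcal P(\Gamma)}\psi_l(FI_{\mathcal B})\le\psi_{l+k}(F)$, which the recursion gives for any $k$ points $\Gamma$.

In Case I, let $\beta_i=Ln\nu-\sum_{l\le i}\pi_l$. This is a nonnegative measure determined by $X_1,\dots,X_{i-1}$. In Case II, let $\beta_i$ be any fixed measure of mass $n-i$. At an active step, in both cases,
$$\Psi_{\rho\beta_i+\rho\pi_i}=\Psi_{\rho\beta_{i-1}},\qquad\rho\ge0.$$

**LEMMA 2.** *Let $\pi$ be a probability measure, $\gamma>0$, and $F:\mathcal A\to[0,\infty)$.*

(a) *Let $\Psi$ be monotone and sublinear, let $B$ be a Borel set, and let $h\ge0$ satisfy $\int h\,d\pi\le1$. Put $f_z(A)=(h(z)+\gamma I_{A\setminus B}(z))e^{-\gamma\pi(A\setminus B)}$. Then*
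$$\int\Psi(Ff_z)\,\pi(dz)\le E\sum_{\mathcal B\in\mathcal P(\Pi_{\gamma\pi})}\Psi(FI_{\mathcal B}).$$

(b) *We have*
$$\int\max_AF(A)\frac{1+\gamma I_A(z)}{1+\gamma\pi(A)}\,\pi(dz)\le E\sum_{\mathcal B\in\mathcal P(\Pi_{\gamma\pi})}\max_{\mathcal B}F.$$

*Proof.* Let independent points with law $\pi$ arrive at the times of a unit rate Poisson process. Put $F_u(A)=F(A)$ if no point has fallen in $A\setminus B$ by time $u$, and $F_u(A)=0$ otherwise. Let $F_{u,z}(A)=F_u(A)I_{A\setminus B}(z)$. Since $EF_u(A)=F(A)e^{-u\pi(A\setminus B)}$,
$$Ff_z\le h(z)EF_\gamma+\int_0^\gamma EF_{u,z}\,du.$$
By monotonicity and sublinearity, the left side of (a) is at most
$$\phi(\gamma):=E\Psi(F_\gamma)+\int_0^\gamma\!\!\int E\Psi(F_{u,z})\,\pi(dz)\,du
=E\Big\{\Psi(F_\gamma)+\sum_{(u,z)}\Psi(F_{u-,z})\Big\}.$$
The last sum is over arrivals up to time $\gamma$, and the equality is the compensation formula. The functions in braces are the restrictions of $F$ to the blocks of a partition of $\mathcal A$: sets are grouped by the first arrival in $A\setminus B$, if there is one. Each block is a union of cells of the arrived points. Subadditivity proves (a).

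For (b), take $B=\emptyset$ and $\Psi=\max$, and let $\xi$ be an independent standard exponential variable. Then
$$F(A)\frac{1+\gamma I_A(z)}{1+\gamma\pi(A)}=E\Big\{F_{\gamma\xi}(A)+\int_0^{\gamma\xi}F_{u,z}(A)\,du\Big\}.$$
So the left side of (b) is at most $E\phi(\gamma\xi)$. An arrival at $z$ changes $F_u$ into $F_u-F_{u,z}$. Hence, with empty maxima equal to 0,
$$\begin{aligned}\phi'(u)&=\int E\{\max(F_u-F_{u,z})-\max F_u+\max F_{u,z}\}\,\pi(dz)\\
&=\int E\min\Big\{\max_{A\not\ni z}F_u(A),\ \max_{A\ni z}F_u(A)\Big\}\,\pi(dz).\end{aligned}$$
This is nonincreasing in $u$, because $F_u$ is. Thus $\phi$ is concave and $E\phi(\gamma\xi)\le\phi(\gamma)$, which was bounded above. ∎

To prove Theorem 1, work in Case I. Put $\lambda=4\varepsilon$, $\gamma=e^\lambda-1$, and
$$Z_i(A)=\prod_{l\le i}\frac{1+\gamma I_A(X_l)}{1+\gamma\pi_l(A)}.$$
At an active step, apply Lemma 2(b) inside each cell of $\Pi_{\gamma\beta_i}$. This gives
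$$E\{\Psi_{\gamma\beta_i}(Z_i)\mid X_1,\dots,X_{i-1}\}\le\Psi_{\gamma\beta_i+\gamma\pi_i}(Z_{i-1})=\Psi_{\gamma\beta_{i-1}}(Z_{i-1}).$$
At other steps nothing changes. Consequently
$$E\max_AZ_n(A)\le\Psi_{\gamma\beta_0}(1)=EN_{\mathcal A}(\Pi).$$
Hoeffding's lemma gives $1+\gamma p\le e^{\lambda p+\lambda^2/8}$ for $0\le p\le1$. So $S(A)>n\varepsilon$ implies $Z_n(A)>e^{2n\varepsilon^2}$. Markov's inequality yields the first part of (1.3), and Lemma 1 yields the second. ∎

## 3. PROOF OF THEOREM 2

Keep $\lambda=4\varepsilon$, and now put $\gamma=e^{40}$. Let $k_0=\kappa/4$, so that $k_0\ge\varepsilon^2/4$. Let $J\ge0$ be the least integer with $4^Jk_0\ge1$. Define
$$k_j=4^jk_0,\quad\theta_j=16\sqrt{k_j}\quad(1\le j\le J),\qquad k_{J+1}=k_J+\gamma,\quad\theta_{J+1}=32,$$
and $w_j=\lambda/\theta_j$. Then $\theta_j\le32$ for all $j$. Also $2w_j\le2^{-j}$ for $j\le J$, and $2w_{J+1}\le2^{-J}$. Therefore
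$$\lambda\le\theta_j\le32,\qquad\sum_{j=1}^{J+1}2w_j\le1.\tag{3.1}$$

*Approximating sets.* We draw auxiliary points at levels $0,\dots,J$. From the trace of $A$ on the level $j$ points available before $X_i$, we build a set $B_i^j(A)$. Its total error is
$$D_j(A)=\sum_i\pi_i\big(A\triangle B_i^j(A)\big).$$

In Case I, draw at time 0 nested Poisson processes $\Gamma^0\subset\dots\subset\Gamma^J$ with intensities $k_jLn\nu$, independently of $X=(X_1,\dots,X_n)$. Let $B_i^j(A)$ be the set predicted by (F1) from the trace on $\Gamma^j$. It does not depend on $i$. A Poisson variable satisfies $E(N+1)^{-1}\le1/EN$, so $E\nu(A\triangle B_i^j(A))\le2V/(k_jLn)$. Recall also that $\sum_i\pi_i\le Ln\nu$.

In Case II, draw $\tau$ uniformly from $[0,1]$ at time 0. Just before $X_i$, use fresh randomness to draw nested Poisson processes $\Gamma_i^0\subset\dots\subset\Gamma_i^J$ with intensities $k_j\pi_i$. Give their points independent uniform time stamps in $(i-1,i)$. Let $B_i^j(A)$ be the set predicted by (F2) from the level $j$ points stamped before $i-1+\tau$. Given $X$, the level $j$ points arrive as a Poisson process of rate $k_j$. By the compensation formula, the conditional expected number of mistakes of (F2) on them is $k_jE\{D_j(A)\mid X\}$. This is at most $V$.

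In both cases, then,
$$E\{D_j(A)\mid X\}\le2V/k_j,\qquad0\le j\le J.\tag{3.2}$$
Moreover, $X_i$ still has law $\pi_i$ given everything drawn before it. Put $B_i^{J+1}(A)=A$, $D_{J+1}=0$, and
$$T_j(A)=\sum_i\big\{I_{B_i^j(A)}(X_i)-\pi_i(B_i^j(A))\big\}.$$
Thus $T_{J+1}=S$.

*A test function.* Let
$$G(x)=\frac{2^6}{5!}\int_{-\infty}^0(x-y)_+^5e^{2y}\,dy.$$
It equals $e^{2x}$ for $x\le0$ and $\sum_{l=0}^5(2x)^l/l!$ for $x\ge0$. It is convex, with $G(0)=1$, $0\le G'\le2G$, and $\int G(x)e^{-x}dx=64$. With $\zeta$ standard normal, put
$$u_i(x)=EG\big(x+\tfrac12\lambda\sqrt{n-i}\,\zeta\big).$$
Then $0\le u_i'\le2u_i$.

Pinelis [15, Theorem 2.1] proved that $E(\xi-y)_+^5\le E(\zeta/2-y)_+^5$ for all real $y$, whenever $\xi$ has mean zero and lies in an interval of length 1. Each $u_i$ is a positive mixture of the functions $(x-y)_+^5$. Hence, for such $\xi$,
$$Eu_i(x+\lambda\xi)\le u_{i-1}(x).\tag{3.3}$$
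The centered normal density with variance $\lambda^2n/4=4t^2$ is at most $e^{2t^2-y}/(2t\sqrt{2\pi})$ at $y$. Integrating against $G(x+y)$ gives
$$u_0(x)\le13\,t^{-1}e^{x+2t^2}.\tag{3.4}$$

**LEMMA 3.** *There is a universal $K$ with the following property. Put $Y_0=0$ and*
$$Y_j=\theta_j(T_j-T_{j-1})-K\theta_j^2(D_{j-1}+D_j),\qquad1\le j\le J+1.$$
*Then, for all real $x$ and $0\le j\le J+1$,*
$$E\max_AG(x+\lambda T_0(A))\,e^{Y_j(A)}\le u_0(x)\,\bar s(k_jLn).$$

*Proof.* We often suppress the argument $A$. Let $W_i$ be $x$ plus $\lambda$ times the contribution of the first $i$ steps to $T_0$. Let $h_i(z)$ be the probability density with respect to $\pi_i$ that is proportional to
$$u_i\big(W_{i-1}+\lambda\{I_{B_i^0}(z)-\pi_i(B_i^0)\}\big).$$
By (3.3), its normalizing constant is at most $u_{i-1}(W_{i-1})$. At inactive steps, use (3.3) with $\xi=0$. Telescoping gives the first of the following bounds, and $0\le u_i'\le2u_i$ gives the second:
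$$G(x+\lambda T_0)\le u_0(x)\prod_ih_i(X_i),\qquad e^{-2\lambda}\le h_i\le e^{2\lambda}\le e^8.$$

Fix $j$. We construct functions $f_i\ge0$ such that
$$G(x+\lambda T_0)e^{Y_j}\le u_0(x)Z_n,\qquad\text{where }Z_i=\prod_{l\le i}f_l(X_l).\tag{3.5}$$
For $j=0$, take $f_i=h_i$. For $j\ge1$, write $\theta=\theta_j$ and $r_i=I_{B_i^j}-I_{B_i^{j-1}}$, and let
$$g_i=h_i\exp\Big\{\theta r_i-\theta\int r_i\,d\pi_i-K\theta^2\int|r_i|\,d\pi_i\Big\}.$$
Since $\sum_i\int|r_i|\,d\pi_i\le D_{j-1}+D_j$, any $f_i\ge g_i$ satisfies (3.5).

For $1\le j\le J$, take $f_i=g_i$. By (3.1), $|h_i-1|\le C\theta$ and $\theta\le32$. So, for a large universal $K$,
$$h_i(e^{\theta r_i}-1)\le\theta r_i+K\theta^2|r_i|.$$
Integrating and using $1+y\le e^y$ shows that $\int f_i\,d\pi_i\le1$.

For $j=J+1$, take
$$f_i=\big(h_i+\gamma I_{A\setminus B_i^J}\big)e^{-\gamma\pi_i(A\setminus B_i^J)}.$$
Since $h_ie^{32}\le\gamma$, we have $f_i\ge g_i$ as soon as $32^2K\ge32+\gamma$.

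It remains to prove that $E\max_AZ_n(A)\le\bar s(k_jLn)$. Let $j'=\min(j,J)$. Let $\mathcal P_i$ be the partition into cells of all level $j'$ points drawn before $X_i$, with $\mathcal P_0$ referring to those drawn at time 0. Put $\rho=k_j-k_{j'}$ in Case I and $\rho=k_j$ in Case II. We claim that
$$M_i=\sum_{\mathcal B\in\mathcal P_i}\Psi_{\rho\beta_i}(Z_iI_{\mathcal B})$$
is a supermartingale. It does not change at inactive steps. At an active step, first average over $X_i$, given everything drawn before it. The result is at most
$$\sum_{\mathcal B\in\mathcal P_i}\Psi_{\rho\beta_i+(k_j-k_{j'})\pi_i}(Z_{i-1}I_{\mathcal B}).\tag{3.6}$$
Indeed, if $j\le J$, the function $f_i$ is the same for all $A$ in a cell, because the levels are nested, and its integral is at most 1. If $j=J+1$, then $h_i$ and $B_i^J$ are the same for all $A$ in a cell, and (3.6) follows from Lemma 2(a) and (2.2).

In Case I, (3.6) equals $M_{i-1}$. In Case II, average next over $\Gamma_i^{j'}$. By (2.2), applied within each cell of $\mathcal P_{i-1}$, the result is at most $M_{i-1}$. This proves the claim.

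Finally, $M_n\ge\max_AZ_n(A)$. Also $EM_0\le\Psi_{k_j\beta_0}(1)\le\bar s(k_jLn)$, where we use (2.2) once more in Case I. ∎

*Combining the levels.* By definition,
$$\lambda S=\lambda T_0+\sum_{j=1}^{J+1}w_jY_j+K\lambda\sum_{j=1}^{J+1}\theta_j(D_{j-1}+D_j).$$
By (3.2), for every $A$, the last term has conditional mean given $X$ at most
$$p=4KV\lambda\sum_{j=1}^{J+1}\theta_j/k_{j-1}.$$
Put $a_j=V\log(k_j/k_0)$, $b=\sum_{j\ge1}w_ja_j$, and $x=p+b-4t^2$. Since $G$ is increasing and convex, Jensen's inequality gives
$$\begin{aligned}G(\lambda S-4t^2)&\le E\Big\{G\Big(x+\lambda T_0+\sum_{j\ge1}w_j(Y_j-a_j)\Big)\,\Big|\,X\Big\}\\
&\le E\Big\{G(x+\lambda T_0)\Big(1+\sum_{j\ge1}2w_je^{Y_j-a_j}\Big)\,\Big|\,X\Big\}.\end{aligned}$$
The second line uses $G(y+v)\le G(y)\max(1,e^{2v})$, convexity of the exponential, and (3.1).

Take the maximum over $A$ and then expectations. Lemma 1 gives $e^{-a_j}\bar s(k_jLn)\le\bar s(m/4)\le2s(m)$. Since $\lambda n\varepsilon=4t^2$ and $G(0)=1$, Lemma 3 and (3.4) yield
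$$P\{\max_AS(A)>n\varepsilon\}\le E\max_AG(\lambda S(A)-4t^2)\le4s(m)u_0(x)\le\frac{52}t\,s(m)e^{-2t^2+p+b}.\tag{3.7}$$

If $k_0\ge1$, then $J=0$ and $a_1\le V\gamma/k_0$, so $p+b\le CV\varepsilon/k_0$. If $k_0<1$, then $1\le k_J<4$, and
$$p+b\le CV\varepsilon\Big\{\sum_{j=1}^J\frac{j}{2^j\sqrt{k_0}}+1+\log\frac{4+\gamma}{k_0}\Big\}\le\frac{CV\varepsilon}{\sqrt{k_0}}.$$
Either way, $p+b\le CV\varepsilon/(\kappa+\sqrt\kappa)$. Doubling (3.7) proves (1.4).

Inequality (1.5) follows because $\sqrt\kappa\ge\varepsilon$. Lemma 1 with $m=V$ gives $s(l)\le(2el/V)^V$ for $l\ge V\ge1$, and (1.6) follows. ∎

## 4. PROOF OF THEOREM 3

In part (i), write $V$ for $V^*$. Both constructions use a class of graphs and observations $X_i=(\xi_i,\eta_i)$. The law of $\xi_i$ is chosen in view of the past, and $\eta_i$ is a fresh fair bit. Thus $\pi_i(A)=1/2$ for every $A$.

Let $P_A$ be the law obtained by choosing the $\xi_i$ by the same rule, but letting $X_i\in A$ with probability $q=\frac12+\varepsilon$, given $\xi_i$ and the past. Put $n_1=\lfloor n/2\rfloor$.

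**LEMMA 4.** *Let $\varepsilon\le1/4$, $V\ge1$ and $t^2\ge CV$. Suppose that an estimate $\hat A$ based on $X_1,\dots,X_{n_1}$ satisfies $P_A\{\hat A=A\}\ge4^{-V}$ for $M$ different sets $A$. Then*
$$P\{U_n>\varepsilon\}\ge Mc^Vt^{-1}e^{-2t^2-2n\varepsilon^4}.$$

*Proof.* Fix one of these sets. Under $P_A$, the $I_A(X_i)$ are independent Bernoulli variables with mean $q$. Let $\Delta_1$ and $\Delta_2$ be their centered sums over the first $n_1$ and the last $n_2=n-n_1$ steps. Define
$$E_A=\{\hat A=A,\ |\Delta_1|\le\sqrt{Vn},\ 0<\Delta_1+\Delta_2\le1/\varepsilon\}.$$
By Hoeffding's inequality, the first two conditions hold with $P_A$-probability at least $4^{-V}-2e^{-4V}\ge4^{-V}/2$.

Given such first $n_1$ observations, the third condition admits at least $1/(2\varepsilon)$ lattice values $\delta$ of $\Delta_2$. They satisfy $|\delta|\le2\sqrt{Vn}\le n/8$ if $C$ is large, so they lie in the range of $\Delta_2$. We use the standard bound
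$$P_A\{\Delta_2=\delta\}\ge(2n_2)^{-1/2}\exp\{-n_2\,\mathrm{kl}(q+\delta/n_2,\,q)\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy [13, Chapter 10, Lemma 7]. Since $\mathrm{kl}(a,q)\le(a-q)^2/(q(1-q))$, each of these values has probability at least $(2n)^{-1/2}e^{-43V}$. Hence $P_A(E_A)\ge c^V/t$.

On $E_A$ we have $U_n>\varepsilon$ and, because $\varepsilon\le1/4$,
$$\log\frac{dP_A}{dP}=n\,\mathrm{kl}(q,\tfrac12)+(\Delta_1+\Delta_2)\log\frac q{1-q}\le2t^2+2n\varepsilon^4+5.$$
The events $E_A$ are disjoint. Summing their $P$-probabilities proves the lemma. ∎

*Proof of* (i). Let $m=\lfloor t^2/24\rfloor$, which is at least $V$ if $C$ is large. Take a strategy of depth $m$ for $\mathcal H$ with $M=s^*(\mathcal A,m)$ answer strings, and choose one set for each string. We follow this strategy, settling each question by a sequential test with unequal error probabilities. Such tests are standard in noisy search; see Gu, Li and Xu [5].

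Put $a=\lceil1/\varepsilon\rceil$ and $l=\lceil m/V\rceil$. To settle the question at $z$, take $\xi_i=z$ repeatedly. Start a walk at 0. It moves up when $\eta_i$ contradicts the prediction of (F2), and down otherwise. Accept the prediction on reaching $-a$, and reject it on reaching $al$.

Under $P_A$, the walk has drift $2\varepsilon$ toward the right decision. It ever gets $k$ steps from 0 in the opposite direction with probability at most $((1-q)/q)^k\le e^{-4\varepsilon k}$. Together with Wald's identity, this gives the following.

- If the prediction is right, the test errs with probability at most $e^{-4l}$ and has mean duration at most $a/(2\varepsilon)\le\varepsilon^{-2}$.
- If the prediction is wrong, the test errs with probability at most $e^{-4}$ and has mean duration at most $l\varepsilon^{-2}$.

At most $V$ predictions are wrong along the true path of $A$. Without a time limit, all $m$ tests are therefore right with probability at least
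$$(1-e^{-4})^V(1-e^{-4l})^{lV}\ge(1-e^{-4})^{2V}\ge2^{-V}.$$
Given this event, each test is conditioned only on its own success. So the conditional mean of the total duration is at most
$$\frac{(m+Vl)\varepsilon^{-2}}{1-e^{-4}}\le4m\varepsilon^{-2}\le\frac n6\le\frac{n_1}2.$$
By Markov's inequality, the procedure identifies $A$ within $n_1$ steps with probability at least $2^{-V-1}\ge4^{-V}$. Any remaining $\xi_i$ are set to a fixed point. Lemma 1 gives $M\ge c^Vs^*(\mathcal A,\lceil t^2\rceil)$, and Lemma 4 completes the proof. ∎

*Proof of* (ii). Let $r\ge0$ be the largest integer with $R:=2^{r+1}-1\le L$, so that $2^r>L/4$. Put $m=\lfloor t^2/(8V)\rfloor$ and $N=\lfloor n/(4V)\rfloor$. For large $C$ we have $2\le m\le t^2/(8V)\le N\varepsilon^2$.

Place $V$ disjoint copies of $[0,R)$ on the line. A member of $\mathcal H$ is a union of one interval from each copy, of the form
$$[0,\,2g+k/m),\qquad0\le g<2^r,\quad0\le k<m,$$
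with integers $g,k$ chosen separately in each copy. The class has VC dimension $V$, and its size is
$$M=(2^rm)^V\ge\big(Lt^2/(64V)\big)^V.$$

Every step is assigned in advance to one copy, and $\xi_i$ is uniform on a unit interval in that copy. Then $\pi_i$ is dominated by Lebesgue measure on the copy times the law of a fair bit. This is a nonrandom measure of mass $R\le L$. Hence $\bar\mu_n\le L\nu$ for a fixed probability measure $\nu$.

Give each copy $2N$ of the first $n_1$ steps. Use the first $N$ of them to find $g$ by bisection. On $[2g'-1,2g')$, the function $I_H$ is constant, and it equals 1 exactly when $g\ge g'$. If $r\ge1$, settle each of the $r$ questions by a majority of $\lceil\varepsilon^{-2}\log(4r)\rceil$ observations from the corresponding interval. By Hoeffding's inequality, all votes are right with $P_A$-probability at least $3/4$. The assumption $t^2\ge CV\log^2(eL)$ ensures that $N$ steps suffice.

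In the other $N$ steps, sample from $[2\hat g,2\hat g+1)$, where $\hat g$ is the value found, and estimate $k$ by maximum likelihood. Suppose $\hat g=g$. For two values of $k$ at distance $l$, the Hellinger affinity of one observation is
$$1-\frac lm\big(1-\sqrt{1-4\varepsilon^2}\big)\le e^{-2\varepsilon^2l/m}.$$
The chance that a wrong value has likelihood at least that of the true one is bounded by the $N$th power of this affinity. So the error probability is at most $2\sum_{l\ge1}e^{-2l}<1/3$.

All unused steps sample the first unit interval of their copy. The copies are treated independently, and each is identified with probability at least $\frac34\cdot\frac23=\frac12$. Thus $P_A\{\hat A=A\}\ge2^{-V}$ for every $A$, and Lemma 4 applies. ∎

*Note.* Theorems 1 and 2 remain true with $U_n$ replaced by $\max_{k\le n}(k/n)U_k$. Let $S_k$ denote the partial sums of $S$. Then $\max_AG(\lambda S_k(A)-4t^2)$ is a submartingale, and so is $\max_AZ_k(A)$ from Section 2. Doob's inequality can therefore take the place of Markov's.

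## REFERENCES

[1] ALEXANDER, K. S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12** 1041–1067.

[2] ALON, N., BEN-ELIEZER, O., DAGAN, Y., MORAN, S., NAOR, M., AND YOGEV, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

[3] BHASKAR, S. (2017). Thicket density. arXiv:1702.03956.

[4] DEVROYE, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivar. Anal.* **12** 72–79.

[5] GU, Y., LI, X., AND XU, Y. (2025). Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

[6] HAGHTALAB, N., HAN, Y., SHETTY, A., AND YANG, K. (2022). Oracle-efficient online learning for smoothed adversaries. *Adv. Neural Inform. Process. Systems* **35**.

[7] HAGHTALAB, N., ROUGHGARDEN, T., AND SHETTY, A. (2021). Smoothed analysis with adaptive adversaries. arXiv:2102.08446.

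[8] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[9] HAUSSLER, D., LITTLESTONE, N., AND WARMUTH, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

[10] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[11] IOSEVICH, A., VAGHARSHAKYAN, A., AND WYMAN, E. (2026). A refinement of Vapnik–Chervonenkis' theorem. arXiv:2601.16411.

[12] LITTLESTONE, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** 285–318.

[13] MACWILLIAMS, F. J., AND SLOANE, N. J. A. (1977). *The Theory of Error-Correcting Codes.* North-Holland, Amsterdam.

[14] MASSART, P. (1986). Rates of convergence in the central limit theorem for empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **22** 381–423.

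[15] PINELIS, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* **11** 1049–1070.

[16] RAKHLIN, A., SRIDHARAN, K., AND TEWARI, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

[17] SHTARKOV, YU. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.

[18] TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

[19] VAPNIK, V. N., AND CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
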